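\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\uno{\mathbf 1}
\def\vol{\mathrm{vol}}
\def\fro{\mathrm{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A purely spectral localization theorem for simultaneous community and anti-community detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fasino and Tudisco proved that the invariant subspace of the $k$ dominant eigenvalues of a modularity matrix is close to the span of the characteristic vectors of $k$ disjoint node sets, provided that a matrix angle defined by those sets is small. For unweighted graphs, under a mild condition on the degrees, we replace that hypothesis by the weaker one that the remaining eigenvalues have a small sum of squares. If $k_+$ dominant eigenvalues are positive, $k_-$ are negative and $\ell=\min\{k_+,k_-\}$, then $k\,2^{\ell+O(\log(\ell+2))}$ sets localize the subspace, and $k+1$ sets do so when $\ell=0$. The first number is optimal up to a factor polynomial in $\ell$, and the second is optimal. We also obtain a sharp form of the original inequality, valid for all symmetric matrices.
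\end{abstract}

\maketitle

\section{Introduction}

This paper concerns what the spectrum of a modularity matrix can certify about a network. Communities are node sets with more internal edges than a null model predicts, and anti-communities are node sets with fewer. Both are called modules, and they are commonly associated with large positive and large negative eigenvalues of the modularity matrix \cite{Newman,NG}.

Fasino and Tudisco \cite{FT} look for the two kinds at once. They select $k$ eigenvalues that stand out in modulus and cluster the rows of the corresponding eigenvector matrix. Their analysis starts from $k$ modules for which a certain matrix angle is small. It concludes that $k$ eigenvalues dominate and that their eigenvectors are nearly constant on the modules. A user of the method needs the opposite implication, since the eigenvalues are observed and the modules are unknown.

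Here we prove the localization of the eigenvectors of an unweighted graph from the dominance of the eigenvalues, and we determine how many modules it takes. The answer depends on the signs of the $k$ eigenvalues. If they all agree then $k+1$ modules suffice. If the less frequent sign occurs $\ell$ times then the number is $k2^{\ell}$, up to a factor polynomial in $\ell$. This is our main result, Theorem \ref{thm:main}, and the lower bounds are in Theorem \ref{thm:lower}. The proof rests on a bound for the number of distinct rows of a symmetric $0$-$1$ matrix in terms of its inertia. For the case where the modules are given, Theorem \ref{thm:sharp} strengthens the inequality of \cite{FT} to a sharp one.

\subsection{Notations and preliminaries}

Unless otherwise stated, $G$ is a simple unweighted graph on $V=\{1,\dots,n\}$ with at least one edge. Its adjacency matrix is $A$, its degree vector is $d=A\uno$, and its largest degree is $d_{\max}$. We set $\vol(V)=\uno^Td$ and
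$$
 M=A-\frac{dd^T}{\vol(V)},\qquad
 \kappa=\max\Big\{1,\frac{d_{\max}^2}{\vol(V)}\Big\}.
$$
Thus $M$ is the Newman--Girvan modularity matrix. We have $\kappa=1$ exactly when all the numbers $d_id_j/\vol(V)$ of the null model are probabilities.

The eigenvalues of $M$ are ordered as $|\lambda_1|\ge\dots\ge|\lambda_n|$, and $k\ge1$ is an index with $\lambda_k\ne0$. The matrix $U_1$ has as columns orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$, and
$$
 \Lambda_1=\mathrm{Diag}(\lambda_1,\dots,\lambda_k),\qquad
 M_k=U_1\Lambda_1U_1^T,\qquad
 \tau=\Big(\sum_{i>k}\lambda_i^2\Big)^{1/2}.
$$
By the Eckart--Young theorem, $\tau=\|M-M_k\|_\fro$ is the distance from $M$ to the matrices of rank at most $k$. Among $\lambda_1,\dots,\lambda_k$ there are $k_+$ positive and $k_-$ negative numbers, and $\ell=\min\{k_+,k_-\}$.

We write $e_i$ for the coordinate vectors, $J$ for an all-one matrix, $\circ$ for the entrywise product, and $B[Y]$ for the principal submatrix of $B$ on the index set $Y$.

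\subsection{Families of sets and matrix angles}

A \emph{family} consists of pairwise disjoint nonempty sets $C_1,\dots,C_m\subseteq V$. The nodes it does not cover are its background. We associate with it the matrix $X=[\chi_1,\dots,\chi_m]$, where $\chi_i=\uno_{C_i}/|C_i|^{1/2}$, and a matrix $X_\perp$ such that $[X,X_\perp]$ is orthogonal. The normalized modularity of $C_i$ is $q(C_i)=\chi_i^TM\chi_i$.

Following \cite{FT}, let $\mathcal H(X)$ and $\mathcal K(X)$ be the spaces of matrices $XSX^T$ with $S$ diagonal and $S$ symmetric, respectively. The sine of the angle between $M$ and either space is the Frobenius distance from $M$ to that space, divided by $\|M\|_\fro$. The point of $\mathcal K(X)$ nearest to $M$ is $K=XX^TMXX^T$, and
\begin{equation}\label{eq:K}
 \|M-K\|_\fro^2=2\|X_\perp^TMX\|_\fro^2+\|X_\perp^TMX_\perp\|_\fro^2
 \le2\|X_\perp^TM\|_\fro^2 .
\end{equation}
The principal angles $0\le\theta_1\le\dots\le\theta_k\le\pi/2$ are defined by letting $\sin^2\theta_i$ be the eigenvalues of $U_1^TX_\perp X_\perp^TU_1$. The sum of these eigenvalues is $\|U_1^TX_\perp\|_\fro^2$. It equals the sum-of-squares cost of clustering the rows of $U_1$ around the centroids of the $C_i$, with the background assigned to the origin.

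\section{Dominant eigenvalues and the number of modules}

Let $X$ come from a family of $k$ sets and let $s=\sin(M,\mathcal H(X))$. Theorems 4.1 and 4.3 of \cite{FT} show that $\tau\le s\|M\|_\fro$ and
\begin{equation}\label{eq:FT}
 \lambda_k^2\,\|U_1^TX_\perp\|_\fro^2\le
 s^2\|M\|_\fro^2-\sum_{i=1}^k\|M\chi_i-q(C_i)\chi_i\|_2^2 .
\end{equation}
A single eigenvector had been treated in \cite{FT16}. Like the Davis--Kahan theorems \cite{DK} and the structure theorems of spectral clustering \cite{MS,PSZ}, these results take a good subspace or partition as input.

The condition that $\tau/\|M\|_\fro$ be small is strictly weaker than the existence of a family with small $s$. For example, the complete bipartite graph $K_{N,N}$ has $M=-Nuu^T$, where $u$ has entries $\pm(2N)^{-1/2}$, so $\tau=0$ for $k=1$. For any family the numbers $(u^T\chi_i)^2$ are at most $1/2$ and have sum at most $1$. Hence $s^2=1-\sum_i(u^T\chi_i)^4\ge1/2$. This is also the reason why our conclusions involve $\mathcal K(X)$.

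The general tools we know for producing a family from the spectrum require a number of sets exponential in $k$. One can round the eigenvectors to a grid, as in the spectral regularity lemma \cite{Sz}. Column subset selection does better. Since $A$ is within $\tau$ of rank $k+1$, there are $k+1$ columns whose span approximates $A$ with squared error at most $(k+2)\tau^2$ \cite{DRVW,GS}. Grouping the nodes by their entries in those columns gives at most $2^{k+1}-1$ sets with $\|X_\perp^TA\|_\fro^2\le(k+2)\tau^2$.

Smaller numbers are known for matrices of exactly low rank. Kotlov and Lov\'asz \cite{KL} proved that an adjacency matrix of rank $r$ has $O(2^{r/2})$ distinct rows; see \cite{KW} for general $0$-$1$ matrices. For graphs without loops, Torga\v sev \cite{To} proved that the number of distinct rows is bounded in terms of the number of negative eigenvalues; see also \cite{Mo}. We must allow loops, since a dense community contracts to a looped node, and then the identity matrix shows that no such bound exists. Finally, Jin, Milojevi\'c, Tomon and Zhang \cite{JMTZ} proved that a graph is close to a union of cliques if its least eigenvalue is bounded in modulus by a small power of $n$. That result is akin to the case $k_-=0$ below, under a different hypothesis.

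Our number of sets is at most $2^{k/2+O(\log k)}$ in all cases. It is polynomial in $k$ if $\ell=O(\log k)$, and linear in $k$ if $\ell$ is bounded.

\section{Localization by a given family}

We first establish what a matrix angle implies about eigenvalues and eigenspaces. In this section $M$ may be any real symmetric matrix and $X$ any matrix with orthonormal columns, so all the weighted and generalized modularities of \cite{FT} are covered.

\subsection{Eigenvalues}

Let $\hat\lambda_1,\dots,\hat\lambda_n$ be the eigenvalues of $K$ in nonincreasing modulus. The nonzero ones are those of $X^TMX$. Multiplication by an orthogonal projector does not increase singular values, so $|\hat\lambda_i|\le|\lambda_i|$ and
\begin{equation}\label{eq:eig}
 \sum_{i=1}^n|\lambda_i^2-\hat\lambda_i^2|
 =\|M\|_\fro^2-\|K\|_\fro^2=\|M-K\|_\fro^2 .
\end{equation}

\subsection{Eigenspaces}

\begin{theorem}\label{thm:sharp}
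For every $\beta\ge1$,
$$
 \sum_{i=1}^k\lambda_i^2\,\frac{\beta\sin^2\theta_i}{1+(\beta-1)\sin^2\theta_i}
 \le\beta\|X_\perp^TMX\|_\fro^2+\|X_\perp^TMX_\perp\|_\fro^2 .
$$
In particular,
\begin{equation}\label{eq:sharp}
 \lambda_k^2\,\|U_1^TX_\perp\|_\fro^2\le
 \sum_{i=1}^k\lambda_i^2\,\frac{2\sin^2\theta_i}{1+\sin^2\theta_i}
 \le\|M-K\|_\fro^2 .
\end{equation}
\end{theorem}

\begin{proof}
Put $x_i=\sin^2\theta_i$, $w_i=\beta/(1+(\beta-1)x_i)$ and $D=\beta^{-1}XX^T+X_\perp X_\perp^T$. Write $U_1^TX_\perp X_\perp^TU_1=O\,\mathrm{Diag}(x_i)\,O^T$ with $O$ orthogonal, and let $L=O^T\Lambda_1O$. Then $(U_1^TDU_1)^{-1}=O\,\mathrm{Diag}(w_i)\,O^T$.

The right-hand side of the claim is $\|X_\perp^TMD^{-1/2}\|_\fro^2$. Since the matrix $D^{1/2}U_1(U_1^TDU_1)^{-1/2}$ has orthonormal columns, that number is at least
$$
 \|X_\perp^TU_1\Lambda_1(U_1^TDU_1)^{-1/2}\|_\fro^2=\sum_{i,j}L_{ij}^2x_iw_j .
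$$
As $L$ is symmetric and $(x_i-x_j)(w_i-w_j)\le0$, the last sum is at least
$$
 \sum_{i,j}L_{ij}^2x_iw_i=\sum_{i,j}O_{ji}^2\,\lambda_j^2\,x_iw_i .
$$
The matrix $(O_{ji}^2)$ is doubly stochastic, $\lambda_j^2$ is nonincreasing in $j$, and $x_iw_i$ is nondecreasing in $i$. By Birkhoff's theorem and the rearrangement inequality, the sum is at least $\sum_i\lambda_i^2x_iw_i$. The case $\beta=2$ and \eqref{eq:K} give \eqref{eq:sharp}.
\end{proof}

\begin{remark}
For $\beta=1$ and $k$ sets, the right-hand side is $\|X_\perp^TM\|_\fro^2$, which equals that of \eqref{eq:FT}. So \eqref{eq:FT} follows on replacing each $\lambda_i$ by $\lambda_k$. For small angles, \eqref{eq:sharp} gains a further factor close to $2$ over the bound $s^2\|M\|_\fro^2$. Under a gap assumption, and without the weights $\lambda_i^2$, a similar gain follows from the $\tan\theta$ theorem \cite{DK,Na}.

The theorem is sharp for each $\beta$. Let $M$ be the direct sum of $k$ matrices of order two, and let $X$ select the first coordinate of each. Give the $i$-th block the eigenvalue $\lambda_i$ with eigenvector $(\cos\theta_i,\sin\theta_i)^T$, and the second eigenvalue $\lambda_i(1-w_i/\beta)$. Its second row is $\lambda_iw_i(\sin\theta_i\cos\theta_i/\beta,\ \sin^2\theta_i)$, which yields equality. The $\lambda_i$ are dominant if the angles are small, and for arbitrary angles if the $|\lambda_i|$ are equal.
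\end{remark}

\section{Distinct rows of symmetric $0$-$1$ matrices}

A \emph{pattern} is a symmetric matrix $P=(p_{ij})$ with entries in $\{0,1\}$ and arbitrary diagonal. Two indices are \emph{twins} if their rows are equal, and $P$ is \emph{reduced} if it has no twins. By symmetry, keeping one index from each class of twins gives a reduced principal submatrix.

We call a pair of distinct indices $u,v$ \emph{nonpositive} if its vector $z=e_u-e_v$ satisfies $z^TPz\le0$. This means that $p_{uv}=1$ or $p_{uu}=p_{vv}=0$. In place of the inertia we use the following parameters, which can be controlled under entrywise perturbations.

\begin{definition}
Vectors $z_1,\dots,z_t$ of nonpositive pairs form a \emph{system} if $z_a^TPz_b=0$ for $a\ne b$ and $Pz_1,\dots,Pz_t$ are linearly independent. We denote by
\begin{itemize}
\item $\iota(P)$ the largest size of a system;
\item $\alpha(P)$ the largest order of a principal submatrix equal to the identity, or $0$ if there is none;
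\item $\omega(P)$ the largest size of an index set all of whose pairs are nonpositive.
\end{itemize}
\end{definition}

None of these parameters increases on passing to a principal submatrix. Moreover, if $z_1,\dots,z_r$ is a system and $Pz_1,\dots,Pz_r$ vanish on $Y$, then
\begin{equation}\label{eq:drop}
 \iota(P[Y])\le\iota(P)-r .
\end{equation}
Indeed, any system of $P[Y]$, extended by zeros, can be appended to $z_1,\dots,z_r$. The cross terms vanish because the new vectors are supported in $Y$. Independence follows by first restricting a linear relation to $Y$.

\begin{lemma}\label{lem:ramsey}
A pattern with parameters $\iota,\alpha,\omega$ has order at most $(\alpha+1)2^{\iota/2}8^{\omega}$.
\end{lemma}

\begin{proof}
At most $\omega$ diagonal entries are zero. So it suffices to prove the bound $\alpha2^{\iota/2}8^\omega$ for patterns with unit diagonal, and we use induction on the order.

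If every nonpositive pair consists of twins, then $P$ is a direct sum of all-one blocks and has order at most $\alpha\omega$. Otherwise choose $u,v$ with $p_{uv}=1$ and different rows. Split the indices into $Y_0,Y_1,Y_{-1}$ according to the entries of $P(e_u-e_v)$. These are proper subsets, since that vector is nonzero and $u,v\in Y_0$.

By \eqref{eq:drop} we have $\iota(P[Y_0])\le\iota-1$. Every index of $Y_1$ forms a nonpositive pair with $u$, and every index of $Y_{-1}$ forms one with $v$. Hence $\omega(P[Y_{\pm1}])\le\omega-1$. The induction closes because $2^{-1/2}+2/8<1$.
\end{proof}

The next proof adapts an idea of Kotlov and Lov\'asz \cite{KL}: delete a smallest set of columns that distinguishes two rows, and examine the twins so created. We apply it to nonpositive pairs only, so that each deletion lowers $\iota$. Lemma \ref{lem:ramsey} supplies enough such pairs.

\begin{theorem}\label{thm:rows}
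A pattern $P$ has at most $64(\alpha(P)+1)(\iota(P)+1)^{24}\,2^{\iota(P)}$ distinct rows.
\end{theorem}

\begin{proof}
Fix $a\ge1$. Let $F(j)$ be the supremum of the orders of reduced patterns with $\alpha+1\le a$ and $\iota\le j$. A reduced pattern with $\iota=0$ has no nonpositive pair, so $F(0)\le8a$ by Lemma \ref{lem:ramsey}.

Let $j\ge1$ and let $P$ be a reduced pattern of order $n$ with $\alpha+1\le a$, $\iota\le j$ and at least one nonpositive pair. Choose such a pair whose rows differ in the least number $t\ge1$ of columns. Let $T$ be the set of those columns and $Y$ its complement.

If the rows indexed by a nonempty set $L$ agree outside $N$ columns, then
\begin{equation}\label{eq:plotkin}
 N\ge2t\Big(1-\frac1{\omega(P[L])}\Big).
\end{equation}
This is Plotkin's double count. There are $\omega=\omega(P[L])$ rows in $L$ that differ pairwise in at least $t$ columns, and one column separates at most $\omega^2/4$ pairs of them. Thus $\binom\omega2t\le N\omega^2/4$.

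Suppose that $u,v$ are twins in $P[Y]$. Then $P(e_u-e_v)$ vanishes on $Y$, so the pair is nonpositive. By minimality, its rows differ in every column of $T$. Three $0$-$1$ rows cannot differ pairwise in one column, so the twin classes of $P[Y]$ have size one or two. Let $h$ be the number of classes and $h_1$ the number of those of size one. By \eqref{eq:drop},
\begin{equation}\label{eq:count}
 n-t=2h-h_1,\qquad h\le F(j-1).
\end{equation}

We first derive a rough bound. If $n>64a2^{j/2}$ then $\omega(P)\ge3$ by Lemma \ref{lem:ramsey}. So a nonpositive pair exists, and \eqref{eq:plotkin} gives $n\ge4t/3$. Then $n\le4(n-t)\le8F(j-1)$. By induction, $F(j)\le64a8^j$ for all $j$.

Now put $\Phi(j)=64a8^j$ for $j\le24$, and
$$
 \Phi(j)=\frac{2\Phi(j-1)}{1-24/j}=64a\,4^{24}\binom j{24}2^j\qquad(j\ge25).
$$
Note that $\Phi(j)\ge2\Phi(j-1)$ and $a2^j\le\Phi(j)\le64a(j+1)^{24}2^j$. It remains to prove $F(j)\le\Phi(j)$ for $j\ge25$, by induction. We may assume $n\ge a2^j$. With $\delta=12/j$, we have to show
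\begin{equation}\label{eq:goal}
 (1-2\delta)n\le2\Phi(j-1).
\end{equation}
By Lemma \ref{lem:ramsey}, every index set $L$ with $|L|\ge a2^{3j/4}$ has $\omega(P[L])\ge1/\delta>2$. In particular a nonpositive pair exists, and \eqref{eq:plotkin} for the whole index set gives $n\ge2t-2\delta n$, that is,
\begin{equation}\label{eq:half}
 (1-2\delta)n\le2(n-t).
\end{equation}

\emph{Case 1: $P[Y]$ has no twins.} Then $n-t=h\le\Phi(j-1)$, and \eqref{eq:half} gives \eqref{eq:goal}.

\emph{Case 2: two twin pairs of $P[Y]$ have vectors $z,z'$ with $Pz,Pz'$ independent.} Both $z,z'$ are supported in $Y$, where $Pz,Pz'$ vanish. So they form a system, and $h\le\Phi(j-2)$ by \eqref{eq:drop}. Thus $n-t\le2\Phi(j-2)\le\Phi(j-1)$, and \eqref{eq:half} applies again.

\emph{Case 3: otherwise.} The twin pairs $(u,v)$ of $P[Y]$ can be oriented so that they all give the same vector $w=P(e_u-e_v)$, whose entries on $T$ are $\pm1$. Choose $L\subseteq T$ with $|L|\ge t/2$ on which $w$ is constant. For $i\in L$, the equation $p_{iu}-p_{iv}=w_i$ determines both $p_{iu}$ and $p_{iv}$. Hence the rows indexed by $L$ agree outside $t+h_1$ columns.

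If $|L|\ge a2^{3j/4}$ then \eqref{eq:plotkin} gives $t-h_1\le2\delta t\le2\delta n$. If not, then $t\le2a2^{3j/4}\le2^{1-j/4}n\le2\delta n$. In both cases \eqref{eq:count} yields
$$
 n=2h+t-h_1\le2\Phi(j-1)+2\delta n ,
$$
which is \eqref{eq:goal}.
\end{proof}

\section{Localization from the spectrum}

We now pass from a matrix that is nearly of low rank to a pattern with small parameters, and from that pattern to a family of modules.

\subsection{Rounding}

The first lemma turns a Frobenius bound into an entrywise bound outside a small set of nodes. It combines the identity $A\circ A=A$, also exploited in \cite{JMTZ}, with the principle that perturbed diagonal matrices have large rank \cite{Al}.

\begin{lemma}\label{lem:round}
Let $B$ be symmetric of rank at most $r$, let $\|A-B\|_\fro=\tau$, and let $0<\epsilon<1/2$. There is a set $V_0\subseteq V$ with
$$
 |V_0|\le4(r+1)(r+2)\,\tau/\epsilon
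$$
such that $b_{ij}$ is within $\epsilon$ of $\{0,1\}$ for all $i,j\notin V_0$.
\end{lemma}

\begin{proof}
Let $E=A-B$, $W=B\circ B-B$ and $R=(r+1)(r+2)/2$. The rank of $W$ is at most $r(r+1)/2+r=R-1$. Since $A$ is a $0$-$1$ matrix, $|W_{ij}|\le|E_{ij}|(1+|E_{ij}|)$. Call a position $(i,j)$ bad if $b_{ij}$ is farther than $\epsilon$ from $\{0,1\}$. At a bad position, $|E_{ij}|>\epsilon$ and $|W_{ij}|>\epsilon/2$.

Take a maximal collection of bad positions $(i_1,j_1),\dots,(i_h,j_h)$ for which the sets $\{i_a,j_a\}$ are pairwise disjoint; $i_a=j_a$ is allowed. Let $V_0$ be the union of these sets. Every bad position has an index in $V_0$, so it suffices to prove $h\le4R\tau/\epsilon$.

Suppose otherwise. Then $h\ge1$, whence $\tau>\epsilon$ and $h>R$. A uniformly random $R$-subset of $\{1,\dots,h\}$ contains two given elements with probability at most $R^2/h^2$. Thus some $R$-subset $I$ satisfies
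$$
 \sum_{a,b\in I,\ a\ne b}E_{i_aj_b}^2\le\frac{R^2\tau^2}{h^2}<\frac{\epsilon^2}{16}.
$$
The off-diagonal part of $(W_{i_aj_b})_{a,b\in I}$ then has Frobenius norm less than $\epsilon/2$, while its diagonal entries exceed $\epsilon/2$ in modulus. So this submatrix of order $R$ is nonsingular, a contradiction.
\end{proof}

\begin{lemma}\label{lem:robust}
Let $P$ be a pattern. Let $B$ be symmetric, of rank at most $r$, with at most $\nu$ negative eigenvalues, and suppose $|p_{ij}-b_{ij}|\le\epsilon$ for all $i,j$. Let $0<\eta\le1$.
\begin{enumerate}
\item If $\epsilon<1/(r+1)$ then $\alpha(P)\le r$.
\item If $\epsilon<\frac19(2\nu+1)^{-4/\eta}$ then $\iota(P)\le(1+\eta)\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $P$ had an identity submatrix of order $r+1$, the corresponding submatrix of $B$ would be within $(r+1)\epsilon<1$ of it in spectral norm, hence nonsingular. This proves the first claim.

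Suppose the second claim fails. Then there is a system $Z=[z_1,\dots,z_t]$ with $t=\lfloor(1+\eta)\nu\rfloor+1\le2\nu+1$. The matrix $Z^TPZ$ is diagonal and nonpositive, and $PZ$ has rank $t$. Choose a matrix $Y$ made of $t$ distinct coordinate vectors so that $N=Y^TPZ$ is nonsingular.

The entries of $N$ lie in $\{0,\pm1\}$, so $|\det N|\ge1$ and $\|N\|_2\le t$. Its $(\nu+1)$-st largest singular value $\sigma$ therefore satisfies $t^\nu\sigma^{t-\nu}\ge1$. As $t-\nu>\eta\nu$, we get $\sigma\ge t^{-1/\eta}$.

Let $x$ be a unit vector in the span of the first $\nu+1$ right singular vectors of $N$, and put $y=Zx-t^{-1}YNx$. Then $\|y\|_1\le3\sqrt t$. Since $\|Y^TPY\|_2\le t$,
$$
 y^TPy\le-\frac2t\|Nx\|_2^2+\frac1t\|Nx\|_2^2\le-t^{-1-2/\eta}.
$$
Consequently $y^TBy\le-t^{-1-2/\eta}+9t\epsilon<0$, where we used $2+2/\eta\le4/\eta$. The map $x\mapsto y$ is linear, so $B$ is negative definite on a space of dimension $\nu+1$. This is a contradiction.
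\end{proof}

The last lemma accounts for the null model.

\begin{lemma}\label{lem:null}
For every family, $\|M-K\|_\fro^2\le8\kappa\|X_\perp^TA\|_\fro^2$.
\end{lemma}

\begin{proof}
Let $C_0$ be the background. For every vector $y$,
$$
 \|X_\perp^Ty\|_2^2=\sum_{a=1}^m\frac1{2|C_a|}\sum_{i,j\in C_a}(y_i-y_j)^2+\sum_{i\in C_0}y_i^2 .
$$
The rows $A_i$ of $A$ are $0$-$1$ vectors, so $(d_i-d_j)^2\le d_{\max}\|A_i-A_j\|_2^2$ and $d_i^2\le d_{\max}\|A_i\|_2^2$. Hence $\|X_\perp^Td\|_2^2\le d_{\max}\|X_\perp^TA\|_\fro^2$. Together with $\|d\|_2^2\le d_{\max}\vol(V)$, this gives $\|X_\perp^TM\|_\fro\le(1+\sqrt\kappa)\|X_\perp^TA\|_\fro$. Now use \eqref{eq:K}.
\end{proof}

\subsection{Eigenvalues and eigenspaces}

\begin{theorem}\label{thm:main}
Let $G$ be a simple unweighted graph, let $0<\eta\le1$, and put
$$
 \gamma=400(k+3)^3(2\ell+3)^{4/\eta},\qquad
 \Delta=\tau(\tau+\gamma\,d_{\max}).
$$
There is a family $C_1,\dots,C_m$ with
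$$
 m\le256(k+3)(2\ell+3)^{24}\,2^{(1+\eta)\ell},
$$
and with $m\le k+1$ if $\ell=0$, that has the following properties.
\begin{enumerate}
\item The matrix $A$ differs in at most $2\Delta$ entries from a symmetric $0$-$1$ matrix that is constant on each block $C_i\times C_j$ and zero elsewhere.
\item The matrix angle satisfies $\sin^2(M,\mathcal K(X))\,\|M\|_\fro^2\le16\kappa\Delta$.
\item The eigenvalues and the dominant eigenspace satisfy
$$
 \sum_{i=1}^n|\lambda_i^2-\hat\lambda_i^2|\le16\kappa\Delta,\qquad
 \|U_1^TX_\perp\|_\fro^2\le\frac{16\kappa\Delta}{\lambda_k^2}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $B=M_k+dd^T/\vol(V)$. Then $\|A-B\|_\fro=\tau$, and $B$ has at most $k_++1$ positive and at most $k_-$ negative eigenvalues. The same bounds hold for its principal submatrices. Apply Lemma \ref{lem:round} with $r=k+1$ and
$$
 \epsilon=\frac{(2\ell+3)^{-4/\eta}}{100(k+3)} .
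$$
We obtain a set $V_0$ with $|V_0|\le\gamma\tau$. Let $B'=B[V\setminus V_0]$, and let $P$ be the pattern obtained by rounding $B'$ entrywise. Define $C_1,\dots,C_m$ as the twin classes of $P$ with nonzero rows.

Let $\widetilde P$ be $P$ bordered by zeros on $V_0$. It has the block form in claim 1. If $i,j\notin V_0$ and $a_{ij}\ne p_{ij}$, then $|a_{ij}-b_{ij}|\ge1-\epsilon$, so there are at most $2\tau^2$ such positions. The rows and columns indexed by $V_0$ contain at most $2|V_0|d_{\max}$ nonzero entries of $A$. This proves claim 1. Since $X_\perp^T\widetilde P=0$, we get $\|X_\perp^TA\|_\fro^2\le2\Delta$, and Lemma \ref{lem:null} gives claim 2. Claim 3 follows from \eqref{eq:eig} and \eqref{eq:sharp}.

We now bound $m$. If $\ell=k_-$, apply Lemma \ref{lem:robust} to $P$ and $B'$. Otherwise apply it to $J-P$ and $J-B'$. In either case we may take $r=k+2$ and $\nu=\ell+1$. So $P$ or $J-P$ has
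$$
 \alpha\le k+2,\qquad\iota\le(1+\eta)(\ell+1)\le(1+\eta)\ell+2 .
$$
The two patterns have equally many distinct rows, and Theorem \ref{thm:rows} gives the general bound on $m$.

Suppose $k_-=0$. Lemma \ref{lem:robust} with $r=k+1$ and $\nu=0$ gives $\alpha(P)\le k+1$ and $\iota(P)=0$. The latter shows that $p_{uv}=1$ only if the rows $u,v$ are equal. Hence $P$ is the direct sum of a zero matrix and $m$ all-one blocks, and $m=\alpha(P)\le k+1$.

Finally suppose $k_+=0$, so that $B'$ has at most one positive eigenvalue. We claim that $p_{uv}=1$ whenever $u,v$ have distinct nonzero rows. Assume $p_{uv}=0$. After exchanging $u,v$ if necessary, there are indices $w,x$ with $p_{uw}=1$, $p_{vw}=0$ and $p_{vx}=1$. Let $P'=P[\{u,v,w,x\}]$ and $y=e_u+e_w$. Then
$$
 y^TP'y>0,\qquad e_v^TP'e_v\ge0,\qquad y^TP'e_v=0 ,
$$
and $P'y$, $P'e_v$ are independent, as their entries in positions $w$ and $x$ show. Thus $P'$ is positive semidefinite on a plane that meets its kernel trivially, so it has at least two positive eigenvalues. Its nonzero eigenvalues have an integer product and modulus at most $4$, so each has modulus at least $4^{-3}>4\epsilon$. By Weyl's inequality the corresponding submatrix of $B'$ has two positive eigenvalues. This contradiction proves the claim.

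If $m\ge k+2$, choose representatives of $k+2$ of the sets $C_i$. By the claim they induce a submatrix $J-D$ of $P$, with $D$ a diagonal $0$-$1$ matrix. At most one diagonal entry of $D$ is zero, because the rows are distinct. For $y\ne0$ with $\uno^Ty=0$ we therefore have
$$
 y^T(J-D)y=-\|Dy\|_2^2,\qquad
 0<\|y\|_1^2\le4\|Dy\|_1^2\le4(k+2)\|Dy\|_2^2 .
$$
Since $4(k+2)\epsilon<1$, the matrix $B'$ is negative definite on a space of dimension $k+1$. This is impossible, so $m\le k+1$.
\end{proof}

For fixed $\eta$ the constant $\gamma$ is polynomial in $k$. The choice $\eta=1/(\ell+1)$ gives
\begin{equation}\label{eq:m}
 m\le512(k+3)(2\ell+3)^{24}\,2^\ell ,
\end{equation}
with $\gamma$ still independent of $n$. The proof is constructive: form $B$, discard the endpoints of bad positions greedily, round, and group equal rows.

Let $s_k=\tau/\|M\|_\fro$. This is the minimum of $\sin(M,\mathcal H(Y))$ over all $n\times k$ matrices $Y$ with orthonormal columns, which is the continuous relaxation solved in \cite{FT}.

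\begin{corollary}
If $d_{\max}^2\le(1-c)\vol(V)$ for some $c>0$, then the family in Theorem \ref{thm:main} satisfies
$$
 \sin^2(M,\mathcal K(X))\le16(1+\gamma/c)\,s_k .
$$
\end{corollary}

\begin{proof}
Here $\kappa=1$, and every entry of $M$ at an edge is at least $c$. Thus $\|M\|_\fro\ge c\,\vol(V)^{1/2}\ge c\,d_{\max}$. Divide claim 2 by $\|M\|_\fro^2$ and use $s_k\le1$.
\end{proof}

\section{Extremal examples}

We use block models to test both the number of sets and the order of the error in Theorem \ref{thm:main}. Implied constants in this section may depend on $k$.

\begin{theorem}\label{thm:lower}
Fix $k_+,k_-\ge0$ with $k=k_++k_-\ge1$. There are two sequences of simple graphs, indexed by $N\to\infty$, in which $\lambda_1,\dots,\lambda_k$ have the prescribed signs, $d_{\max}$ and $|\lambda_1|,\dots,|\lambda_k|$ are of exact order $N$, $\kappa=O(1)$ and $\tau=O(\sqrt N)$, and such that:
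\begin{enumerate}
\item in the first, every family of fewer than $(k-2\ell+2)2^\ell-1$ sets has $\|U_1^TX_\perp\|_\fro^2=\Omega(1)$;
\item in the second, every family of fewer than $2^{k+1}-1$ sets has $\|U_1^TX_\perp\|_\fro^2=\Omega(N^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with a common construction. Let $T$ be a real symmetric matrix whose indices we call types, some of them \emph{large} and the others \emph{small}. Let $T_0$ be its principal submatrix on the large types. Assume that $T$ and $T_0$ both have $k_++1$ positive and $k_-$ negative eigenvalues. Assume also that the rows of $T$, restricted to the large columns, are distinct nonzero $0$-$1$ vectors.

Since $T_0$ has two distinct rows, there is a positive integer vector $w$ such that the positive vector $g=T_0w$ is not constant. Give $w_aN$ nodes to the large type $a$, and $\lceil\sqrt N\rceil$ nodes to each small type. Let $\Theta$ be the membership matrix and $\bar A=\Theta T\Theta^T$. Obtain $A$ from $\bar A$ by setting to zero the diagonal and all entries between nodes of small types. This defines a simple graph with $\|A-\bar A\|_\fro=O(\sqrt N)$. Its largest degree has order $N$ and its volume has order $N^2$, so $\kappa=O(1)$.

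Let $\bar d=\bar A\uno$ and $\bar M=\bar A-\bar d\bar d^T/\uno^T\bar d$. We have $\|d\|_2=O(N^{3/2})$, $\|d-\bar d\|_2=O(N)$ and $|\uno^T(d-\bar d)|=O(N^{3/2})$. Therefore $\|M-\bar M\|_\fro=O(\sqrt N)$.

The matrix $\bar M$ annihilates $\uno$, and its quadratic form agrees with that of $\bar A$ on the $\bar A$-orthogonal complement of $\uno$. As $\uno^T\bar A\uno>0$ for large $N$, it has $k_+$ positive and $k_-$ negative eigenvalues. The same argument applies to $S_0=T_0-gg^T/w^Tg$. Write $\bar M=\Theta S\Theta^T$. As in \cite[Section 5]{FT}, its nonzero eigenvalues are those of $(\Theta^T\Theta)^{1/2}S(\Theta^T\Theta)^{1/2}$. Divided by $N$, they tend to the $k$ nonzero eigenvalues of $\mathrm{Diag}(w)^{1/2}S_0\,\mathrm{Diag}(w)^{1/2}$. Weyl's inequality and the Eckart--Young theorem now give the stated properties of $\lambda_1,\dots,\lambda_k$ and $\tau$, and also $\|M_k-\bar M\|_\fro=O(\sqrt N)$.

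If a type has $0$-$1$ vector $y$, then its row in $S$, restricted to the large columns, tends to $y-(w^Ty/w^Tg)g$. The kernel of this linear map is spanned by $g$, so it contains no nonzero vector with entries in $\{0,\pm1\}$. Thus the rows of $\bar M$ of different types are at distance $\Omega(\sqrt N)$ from each other and from zero.

Consider a family with fewer sets than there are types. Then $XX^T\bar M$ has fewer distinct nonzero rows than there are types. So the row of some type is at distance $\Omega(\sqrt N)$ from every row of $XX^T\bar M$. If each type has at least $n_0\ge\sqrt N$ nodes, it follows that $\|X_\perp^T\bar M\|_\fro^2=\Omega(Nn_0)$. The same holds with $M_k$ in place of $\bar M$. Since $\|X_\perp^TM_k\|_\fro\le|\lambda_1|\,\|U_1^TX_\perp\|_\fro$, we obtain
\begin{equation}\label{eq:low}
 \|U_1^TX_\perp\|_\fro^2=\Omega(n_0/N).
\end{equation}

For the first sequence, start from a pattern of order $k-2\ell+1$, namely $I$ if $k_+\ge k_-$ and $J-I$ otherwise. Apply $\ell$ times the following doubling, a variant of the one in \cite{KL}:
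$$
 P\longmapsto\begin{pmatrix}P&P&\uno\\P&P&0\\\uno^T&0&0\end{pmatrix}.
$$
It keeps the rows distinct and nonzero. The new quadratic form is $(x+y)^TP(x+y)+2\xi\,\uno^Tx$, so each step adds one positive and one negative eigenvalue. The result $T$ has the required inertia and order $(k-2\ell+2)2^\ell-1$. Declare all types large and apply \eqref{eq:low} with $n_0=N$.

For the second sequence, let $T_0$ be a nonsingular principal submatrix of order $k+1$ of the pattern just built, which has rank $k+1$. Take as types all nonzero vectors $y\in\{0,1\}^{k+1}$, and put $T_{yy'}=y^TT_0^{-1}y'$. Declare large the columns of $T_0$. The row of type $y$, restricted to the large columns, is $y$ itself. So the assumptions hold, and \eqref{eq:low} applies with $n_0=\lceil\sqrt N\rceil$.
\end{proof}

In both sequences, Theorem \ref{thm:main} gives $\|U_1^TX_\perp\|_\fro^2=O(N^{-1/2})$. The first sequence shows that $k+1$ sets are necessary when $\ell=0$, and that \eqref{eq:m} is optimal up to a factor polynomial in $\ell$. The second shows that the term $\tau d_{\max}$ in $\Delta$ has the right order whenever fewer than $2^{k+1}-1$ sets are allowed.

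\begin{remark}
Theorem \ref{thm:main} does not extend to arbitrary edge weights. If $A=J+uu^T$ with $\uno^Tu=0$ and $|u_i|\le1$, then $M=uu^T$ and $\tau=0$ for $k=1$, while $u$ may have $n$ distinct entries.

Nor can the factor $\kappa$ be deleted. Take $k=1$ and three disjoint stars with $N$, $2N$ and $3N$ leaves. Then $\tau\le\|A\|_\fro=O(\sqrt N)$, so $\Delta=O(N^{3/2})$. Every family of at most two sets has $\|X_\perp^Td\|_2=\Omega(N)$, and hence $\|M-K\|_\fro^2\ge\|X_\perp^TM\|_\fro^2=\Omega(N^2)$.
\end{remark}

\section{Conclusions}

In an unweighted graph whose degrees are not too uneven, dominant modularity eigenvalues force the existence of modules that localize the corresponding eigenspace. Their number is linear in $k$ and exponential only in the count of the less frequent sign. In particular, $k+1$ modules and a background describe a network whose dominant eigenvalues have one sign. When both signs occur and $k\ge3$, more modules can be necessary, however well the dominant eigenvalues are separated from the others.

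We have not optimized the constants, which are too large for numerical use. The polynomial gap in $\ell$ between \eqref{eq:m} and the lower bound $(k-2\ell+2)2^\ell-1$ remains open, and so does the best dependence of $\gamma$ on $k$.

\end{document}
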